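\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{proposition}{Proposition}[section]
\newcommand*{\F}{\mathbb{F}}
\newcommand*{\R}{\mathbb{R}}

\title{Protection Placement for State Estimation under Arbitrary Positive Line Reactances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The protection placements of [Sou 2018] exclude false data injection attacks for almost all line reactances. This paper asks whether a placement excludes them for all positive reactances, in which case it is called robust. The answer depends on the measurement types and on the number $r$ of redundant protected measurements. With line power flows, deciding robustness is coNP-complete already for $r=0$. Without them, it is decided by a randomized algorithm in time $2^r n^{O(1)}$ on any network with $n$ buses. For a placement that is not robust, the algorithm returns offending reactances and an attack on every bus that can be attacked. The case $r=0$ alone contains both P\'olya's permanent problem and the two disjoint paths problem. Finding a robust placement with the fewest PMUs is shown to be $\Sigma_2^p$-complete, which rules out compact integer programming formulations unless the polynomial hierarchy collapses. For $r=0$, robustness is also shown to be exactly what protection for almost all reactances requires once the DC power flow law is replaced by the sine law.
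\end{abstract}

\begin{IEEEkeywords}
Power system state estimation, false data injection attack, observability, parameter uncertainty, parameterized algorithms.
\end{IEEEkeywords}

\section{Introduction}
False data injection attacks \cite{LRN} are prevented when the protected measurements determine the state of the network \cite{DS,Bobba}. Whether they do depends on the line reactances. Sou \cite{Sou} removes this dependence by using the topological observability condition of \cite{KCD}, which guarantees protection for almost all reactances. He derives an integer program for the cheapest placement, and proves that without line power flow measurements it simplifies to the domination program of \cite{Aminifar}. Generic reactances are also assumed in the attack analysis of \cite{ZGP}. However, the exceptional reactances can be as ordinary as four identical lines. This paper asks how to tell whether a placement has any positive exceptional reactances at all. A placement without them is called robust. It turns out that the division in \cite{Sou} between placements with and without line power flows is, for this question, a division between hard and tractable. Let $r$ be the number of protected measurements minus the number $n$ of buses. Optimal placements in \cite{Sou} have $r=0$ when injection and line costs are positive. With line power flows, deciding robustness is coNP-complete for $r=0$ (Proposition~\ref{p:conp}). Without them, the main result of this paper decides it in randomized time $2^rn^{O(1)}$ (Proposition~\ref{p:main}). The corresponding design problem is $\Sigma_2^p$-complete (Proposition~\ref{p:sigma}).

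The closest earlier work lies outside power systems. Circuit theory has exact criteria for unique solvability under all positive resistances \cite{NC,Hasler}, but they range over exponentially many reductions or orientations. For matrices whose entries vary independently with fixed signs, deciding whether the rank is always full is coNP-complete \cite{KLM}. The square case is equivalent to P\'olya's permanent problem and is polynomial \cite{RST,McCuaig}. These algorithms do not apply here because the entries of a measurement matrix are coupled: each line occurs in the injections at both of its ends, and each injection row sums to zero. The coupling introduces a connectivity requirement, which by itself encodes the two disjoint paths problem \cite{Seymour80,Shiloach,Thomassen}. To the best of our knowledge, no polynomial time test covering both features has been published, even for $r=0$.

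Several known ideas are used. Cancellation in characteristic two goes back to \cite{Valiant}, and has been applied to two disjoint paths \cite{BH} and to even directed cycles \cite{BHK,Chen}. Summing over two-colorings modulo two is the device of \cite{Cygan}. The parameter $r$ is analogous to the deficiency of a Boolean formula \cite{Szeider}, and the treatment of zero entries follows the autarky arguments of \cite{Seymour74,AL,KZ}. The key step here is a differential identity for spanning forest polynomials, by which each redundant measurement only doubles the computation.

{\bf Outline:} Section~\ref{s:problem} defines robustness and relates it to the sine power flow law. Section~\ref{s:general} proves the hardness results. Section~\ref{s:special} derives the algorithm for placements without line power flows. Section~\ref{s:examples} gives examples.

\section{Problem statement} \label{s:problem}
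The network is a connected simple graph $G=(V,E)$ with $n=|V|$ buses. The set of neighbors of bus $i$ is $N(i)$. Further, $N[i]=N(i)\cup\{i\}$ and $N[S]=\bigcup_{i\in S}N[i]$. A \emph{placement} is a triple $(I,L,P)$. Here $I\subseteq V$ contains the buses with protected injections, including zero-injection buses, $L\subseteq E$ contains the lines with protected power flows, and $P\subseteq V$ contains the buses with protected phasors. A protected phasor measurement unit (PMU) at bus $i$ contributes $N[i]$ to $P$. It is assumed throughout that $P\ne\emptyset$.

Let $d\in\R_{>0}^E$ be the vector of reciprocal reactances, and let $H_p(d)$ be the DC measurement matrix of the protected measurements. The equation $H_p(d)\theta=0$ reads
\begin{equation} \label{e:kernel}
\begin{aligned}
\textstyle\sum_{j\in N(i)}d_{ij}(\theta_i-\theta_j)&=0, && i\in I,\\
d_{ij}(\theta_i-\theta_j)&=0, && \{i,j\}\in L,\\
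\theta_i&=0, && i\in P.
\end{aligned}
\end{equation}
Following \cite{Sou}, the placement is \emph{perfect} if $H_p(d)$ has rank $n$ for almost all $d$. By \cite[Proposition~II.1]{Sou}, this holds if and only if each bus of $I$ can be assigned an incident line so that these lines and $L$ join every bus to $P$. The placement is called \emph{robust} if $H_p(d)$ has rank $n$ for all $d>0$.

The two notions differ. Join each of the buses $1,2,5$ to both $3$ and $4$, and protect a PMU at $5$ and the injections at $3$ and $4$. Then $\det H_p(d)=\pm(d_{13}d_{24}-d_{14}d_{23})$. The placement is perfect, but it fails when these four lines are identical.

The \emph{redundancy} of a placement is
\[
r=|I|+|L|+|P|-n .
\]
In a minimum cost perfect placement, an injection or line row of positive cost is generically outside the span of the other rows, since otherwise it could be dropped. The phasor rows are independent. Hence, at optimality, $r$ is at most the number of injections and line flows protected at no cost.

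A bus is \emph{balanced} by $\theta\in\R^V$ if it has both a neighbor of larger value and a neighbor of smaller value, or has neither. The next statement eliminates the reactances. It is a form of the orientation criterion of \cite{Hasler}.

\begin{proposition} \label{p:order}
Let $\theta\in\R^V$. There exists $d>0$ satisfying the injection equations in (\ref{e:kernel}) if and only if $\theta$ balances every bus of $I$. For rational $\theta$, such a $d$ can be computed in polynomial time.
\end{proposition}
\begin{IEEEproof}
Necessity is immediate. For sufficiency, direct each line with unequal end values from the larger value to the smaller. The resulting digraph is acyclic. Extend each arc to a maximal directed path. The ends of this path are not balanced, so they are outside $I$. Sending one unit along each of these paths gives a flow $q$ which is positive on all arcs and conserved at $I$. Put $d_{ij}=q_{ij}/|\theta_i-\theta_j|$ on the arcs, and $d_{ij}=1$ elsewhere.
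\end{IEEEproof}

Accordingly, an \emph{attack} is a vector $\theta\ne0$ which vanishes on $P$, has equal values at the ends of each line of $L$, and balances $I$. A placement is robust if and only if it has no attack. Only the order of the values matters, so an attack can be taken with integer entries between $-n$ and $n$. Thus deciding robustness is in coNP.

In the DC model the exceptional reactances of a perfect placement have measure zero. This is a consequence of linearization. Let $h_d(\theta)$ be the left-hand side of (\ref{e:kernel}) with each difference $\theta_i-\theta_j$ replaced by its sine. This is the lossless AC model with unit voltage magnitudes. For $0<\delta\le\pi/2$, let $\Omega_\delta$ be the convex set of states with $|\theta_i-\theta_j|<\delta$ on every line. If $h_d$ is not injective, an attacker can present one state as another without altering protected data.

\begin{proposition} \label{p:ac}
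If a placement is robust, then $h_d$ is injective on $\Omega_{\pi/2}$ for every $d>0$. If a perfect placement with $r=0$ is not robust, then for every $\delta$ there is a nonempty open set of $d>0$ for which $h_d$ is not injective on $\Omega_\delta$.
\end{proposition}
\begin{IEEEproof}
For $\theta,\theta'\in\Omega_{\pi/2}$, the mean value theorem applied to each line gives $h_d(\theta)-h_d(\theta')=H_p(d')(\theta-\theta')$ for some $d'>0$. This proves the first claim.

For the second claim let $F(d)=\det H_p(d)$. Each $d_{ij}$ enters $H_p(d)$ through a term of rank at most one, so $F$ is affine in each coordinate. It vanishes at some positive point and not at another. Passing from the first to the second one coordinate at a time yields $d^*>0$ with $F(d^*)=0$ and $\nabla F(d^*)\ne0$. The Jacobian of $h_d$ at $\theta$ is $H_p(d^\theta)$, where $d^\theta_{ij}=d_{ij}\cos(\theta_i-\theta_j)$. Moreover,
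\[
F((d^*)^\theta)=-\frac12\sum_{\{i,j\}\in E}d^*_{ij}\frac{\partial F}{\partial d_{ij}}(d^*)(\theta_i-\theta_j)^2+O(\|\theta\|^4).
\]
The quadratic form is nonzero, because each product $\theta_i\theta_j$ with $i\ne j$ arises from at most one line. Fix $\theta\in\Omega_\delta$ with $F((d^*)^\theta)\ne0$. Since $F$ takes both signs arbitrarily near $d^*$, the open set $\{d>0: F(d)F(d^\theta)<0\}$ is nonempty. For $d$ in this set, the Jacobian determinant of $h_d$ has opposite signs at $0$ and at $\theta$. An injective continuous map from a connected open subset of $\R^n$ to $\R^n$ has the same local degree at all points. Hence $h_d$ is not injective.
\end{IEEEproof}

Therefore, under the sine law, a perfect placement with $r=0$ protects for almost all reactances if and only if it is robust.

\section{Complexity of the general problem} \label{s:general}
A protected line flow can make a connection act in one direction only. This is the source of the first hardness result.

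\begin{proposition} \label{p:conp}
Deciding robustness is coNP-complete, even for perfect placements with $r=0$ and a single PMU.
\end{proposition}
\begin{IEEEproof}
Given a loopless digraph $\Gamma$ and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \cite{FHW}. Create a bus for each node and each arc of $\Gamma$, and four more buses $o,b,c_1,c_2$. The lines are as follows:
\begin{itemize}
\item each arc $a=(v,w)$ is joined to $v$ and $w$;
\item $b$ is joined to every node of $\Gamma$;
\item $c_1$ is joined to $s_1,t_2$, and $c_2$ is joined to $s_2,t_1$;
\item $o$ is joined to $b,c_1,c_2$.
\end{itemize}
Protect a PMU at $o$, so that $P=\{o,b,c_1,c_2\}$. Let $L$ contain the line $\{a,w\}$ for each arc $a=(v,w)$. Let $I$ consist of $c_1,c_2$ and the nodes other than $t_1,t_2$. Then $r=0$. Assigning $\{v,b\}$ to each node $v\in I$, $\{c_1,t_2\}$ to $c_1$ and $\{c_2,t_1\}$ to $c_2$ shows that the placement is perfect.

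Suppose that $\theta$ is an attack. Each arc has the value of its head. A node $v\notin\{t_1,t_2\}$ with $\theta_v>0$ has the smaller neighbor $b$, so it has a larger neighbor. This neighbor can only be an arc $(v,w)$ with $\theta_w>\theta_v$. Hence every positive node has a directed path of positive nodes to $\{t_1,t_2\}$, and likewise for negative nodes. Since $\theta\ne0$, one of $\theta_{t_1},\theta_{t_2}$ is nonzero. By symmetry, assume $\theta_{t_1}>0$. Balance at $c_2$ gives $\theta_{s_2}<0$, so a negative path leads from $s_2$ to $t_2$. Balance at $c_1$ then gives $\theta_{s_1}>0$, so a positive path leads from $s_1$ to $t_1$. The two paths are disjoint.

Conversely, given the two paths, assign the values $1,2,\ldots$ along the first and $-1,-2,\ldots$ along the second. At the other nodes solve the strictly diagonally dominant system
\[
(1+\mathrm{outdeg}(v))\,\theta_v=\textstyle\sum_{(v,w)\in\Gamma}\theta_w .
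\]
Give each arc the value of its head, and set $\theta=0$ on $P$. The nodes off the paths have zero injection for $d=\mathbf 1$, so they are balanced. A node of $I$ on a path is balanced by $b$ and the next arc. Each of $c_1,c_2$ has neighbors of both signs. Hence $\theta$ is an attack.
\end{IEEEproof}

Unbounded redundancy is a second source of hardness. It is present in the setting of \cite{Aminifar}, which has only PMUs and zero-injection buses.

\begin{proposition} \label{p:sigma}
Given $G$, $I$ and an integer $\beta$, it is $\Sigma_2^p$-complete to decide whether at most $\beta$ PMUs can be placed so that $(I,\emptyset,P)$ is robust. Deciding robustness of a given placement with $L=\emptyset$ is coNP-complete.
\end{proposition}
\begin{IEEEproof}
Membership follows from Section~\ref{s:problem}. Let $\varphi(x,y)$ be a formula in conjunctive normal form, with $x=(x_1,\ldots,x_p)$. It is $\Sigma_2^p$-complete to decide whether some $x$ makes $\varphi(x,\cdot)$ unsatisfiable \cite{Stockmeyer}. Create a bus for each of the literals $x_i,\bar x_i,y_j,\bar y_j$, two buses $\top,\bot$, and two adjacent buses $o,o'$. For each $i$ add a triangle $\{w_i,u_i,\bar u_i\}$ and the lines $\{u_i,x_i\}$ and $\{\bar u_i,\bar x_i\}$. For each of the following sets add a \emph{check} bus, joined to $o$ and to the members of the set:
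\begin{enumerate}[label=(\roman*)]
\item $\{\top,\bot\}$, and $\{\top,\bot,\lambda\}$ for each literal $\lambda$;
\item $\{y_j,\bar y_j\}$ for each $j$;
\item for each clause, its literals together with $\bot$.
\end{enumerate}
Let $I$ be the set of checks and let $\beta=p+1$.

The unit vector at $o'$, or at $w_i$, is an attack unless that bus is in $P$. So a robust placement within the budget has one PMU in $\{o,o'\}$ and one in each triangle. Moving a PMU from $o'$ to $o$, or from $w_i$ to $u_i$, only enlarges $P$. Hence it suffices to consider PMUs at $o$ and at one of $u_i,\bar u_i$ for each $i$. These placements correspond to the assignments of $x$, where the literals in $P$ are the false ones. The buses outside $P$ are then $\top,\bot$, the true $x$-literals and all $y$-literals.

Every check has value zero. Consider an attack. By (i), $\theta_\top$ and $\theta_\bot$ are nonzero with opposite signs, say $\theta_\bot<0$. By (iii), each clause has a literal of positive value. By (ii), $y_j$ and $\bar y_j$ are not both positive. So $\varphi(x,\cdot)$ is satisfiable. Conversely, a satisfying $y$ gives an attack with value $1$ on $\top$ and the true literals, and value $-1$ on $\bot$ and the false $y$-literals. This proves the first claim. The case $p=0$ proves the second.
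\end{IEEEproof}

Feasibility of mixed integer linear programs is in NP. Hence, unless the polynomial hierarchy collapses to NP, the programs of \cite{Sou,Aminifar} have no robust counterpart that can be written down in polynomial time.

\section{Specialization without line power flows} \label{s:special}
In this section $L=\emptyset$. It is shown that redundancy is then the only source of hardness. Attacks with a prescribed support are considered first. The support is determined afterwards.

For $Y\subseteq V\setminus P$, let $I(Y)=I\cap N[Y]$ be the set of protected injections involving $Y$. A \emph{system} is a pair $(R,Y)$ with $R\subseteq I(Y)$. It is \emph{solvable} if some $\theta$ with support exactly $Y$ balances all buses of $R$. Solvability is inherited by subsets of $R$. It is unchanged if $Y$ is replaced by $Y(R):=Y\cap N[R]$.

A bus $i\in R$ is \emph{inner} if $i\in Y$, and \emph{outer} otherwise. It has a set $E_i$ of \emph{options}. For inner $i$ these are the lines $\{i,j\}$ with $j\in Y$. For outer $i$ they are all pairs of distinct buses in $N(i)\cap Y$. A \emph{selection} for $R$ picks one option for each $i\in R$. It is regarded as a multigraph on $Y$ with $|R|$ edges, so a pair picked twice forms a cycle. A selection is \emph{valid} if each of its cycles contains a positive even number of edges picked by outer buses.

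A coloring $\sigma\in\F_2^Y$ is \emph{good} if every outer bus has neighbors of both colors in $Y$, and every inner bus is joined to $Y\setminus R$ by a monochromatic path in the induced graph $G[Y]$.

\begin{proposition} \label{p:color}
The following are equivalent: (a) the system is solvable, (b) it has a good coloring, (c) it has a valid selection. Good colorings and valid selections can be converted into each other, and into a rational $\theta$, in polynomial time.
\end{proposition}
\begin{IEEEproof}
Suppose (a) holds, and color by the sign of $\theta$. An outer bus has value zero and a nonzero neighbor, so it sees both signs. Let $S$ be a component of the subgraph induced by the positive buses, and suppose $S\subseteq R$. A bus maximizing $\theta$ over $S$ has no larger neighbor. By balance, all its neighbors have the same value and thus lie in $S$. Since $G$ is connected, $\theta$ is a positive constant, contradicting $P\ne\emptyset$. The negative case is the same. So (b) holds.

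Suppose (b) holds. For $i\in Y$ let $S$ be its monochromatic component. Let $\phi_i$ be the probability that a simple random walk on $G$ started at $i$ visits $S\setminus R$ before leaving $S$. These numbers are positive and are computed by solving a rational linear system. Put $\theta_i=(-1)^{\sigma_i}\phi_i$ on $Y$ and $\theta=0$ elsewhere. The outer buses are balanced. For an inner bus $i$ with $\theta_i>0$, the value $\theta_i$ is the average of its neighbors' values when those outside $S$ are counted as zero. Their actual values are at most zero, so they compare with $\theta_i$ as zero does. Hence $i$ is balanced. The negative case is the same, and (a) holds.

Again suppose (b) holds. Let each outer bus pick a bichromatic pair. Let each inner bus pick the first line of a shortest monochromatic path to $Y\setminus R$. These lines form a forest, and every cycle has an even number of bichromatic edges. So (c) holds.

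Suppose (c) holds. By the parity condition, some coloring makes all outer picks bichromatic and all inner picks monochromatic. Starting from an inner bus, follow the inner picks. No bus is repeated, since every cycle has an outer pick. So the walk ends in $Y\setminus R$, and (b) holds.
\end{IEEEproof}

Good colorings are now encoded algebraically. Let $\mathcal E=\bigcup_{i\in R}E_i$. A line between two inner buses is a single element of $\mathcal E$, shared by both. The options of an outer bus are elements belonging to that bus alone. Associate an indeterminate $x_e$ with each $e\in\mathcal E$. If $e$ has ends $u,v$, put
\[
a_e(\sigma)=\begin{cases}1+\sigma_u+\sigma_v & \text{for an option of an inner bus},\\ \sigma_u+\sigma_v & \text{for an option of an outer bus}.\end{cases}
\]
All algebra from here to the end of Proposition~\ref{p:test} is in characteristic two. Define $B\in\F_2^{R\times\mathcal E}$ by $B_{ie}=1$ if and only if $e\in E_i$. Define $C\in\F_2^{Y\times\mathcal E}$ by $C_{ve}=1$ if and only if $v$ is an end of $e$. Let $K=B\,\mathrm{diag}(x)\,C^T$. For $i\in R$ and $Q\subseteq R$ let
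\begin{align}
m_i(\sigma)&=\sum_{e\in E_i}x_ea_e(\sigma)=m_i(0)+(K\sigma)_i, \label{e:m}\\
\Phi_{Q,\sigma}&=\sum_{J\subseteq\mathcal E,\ |J|=|Q|}\det(B_{Q,J})\prod_{e\in J}x_ea_e(\sigma). \label{e:phi}
\end{align}
Finally, define the differential operators
\[
D_i=\sum_{e\in E_i}x_e^2\,\frac{\partial}{\partial x_e},\qquad i\in R .
\]

\begin{proposition} \label{p:identity}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $\Phi_{R,\sigma}\ne0$ if and only if $\sigma$ is good.
\item $\Phi_{Q\cup\{c\},\sigma}=m_c(\sigma)\Phi_{Q,\sigma}$ for every outer $c\notin Q$.
\item $m_i(\sigma)\Phi_{Q,\sigma}=D_i\Phi_{Q,\sigma}$ for every $i\in Q$.
\item If $Q$ has a selection which is a forest, then the rows $Q$ of $K$ are independent over $\F_2(x)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) The polynomial is nonzero exactly when the columns of $B$ with $a_e(\sigma)=1$ have rank $|R|$. This submatrix is block diagonal. Each outer bus forms a block of one row, which is nonzero exactly when the bus sees both colors. The remaining block consists of the inner rows of the incidence matrix of the monochromatic subgraph. These rows are independent exactly when no component consists of inner buses only.

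(b) Expand each determinant along row $c$. The columns in $E_c$ are zero in all other rows.

(c) Multiply the term $J$ of (\ref{e:phi}) by the term $e$ of (\ref{e:m}). Since $a_e^2=a_e$, the products with $e\in J$ sum to $D_i\Phi_{Q,\sigma}$. Group the other products by $J'=J\cup\{e\}$. The product $\prod_{e\in J'}x_ea_e(\sigma)$ is then multiplied by
\[
\sum_{e\in J'}B_{ie}\det(B_{Q,J'\setminus\{e\}}).
\]
This is the Laplace expansion of the determinant of $B_{Q,J'}$ with row $i$ appended a second time. Hence it is zero.

(d) Set $x_e=1$ on the forest $J$ and $x_e=0$ elsewhere. The rows $Q$ of $K$ become $B_{Q,J}C_{Y,J}^T$, and the columns of $C_{Y,J}$ are independent. Index each column of $B_{Q,J}$ by the bus which picked it. The diagonal entries are one. An off-diagonal one in row $j$ and column $i$ means that the inner bus $i$ picked $\{i,j\}$. This relation is acyclic, so $B_{Q,J}$ is triangular after reordering and is invertible.
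\end{IEEEproof}

In (c), the multiplier depends on $\sigma$ but the operator does not. This allows a sum over all colorings to be computed without listing them.

\begin{proposition} \label{p:test}
Suppose that $K$ has rank $|Y|-1$ over $\F_2(x)$, and let $k=|R|-|Y|+1$. In randomized time $2^k(ns)^{O(1)}$, with error probability at most $2^{-s}$, one can decide solvability and find a good coloring if there is one.
\end{proposition}
\begin{IEEEproof}
If the system is solvable, the inner picks of a valid selection form a forest. By Proposition~\ref{p:identity}(d), the inner rows of $K$ are then independent. So either the system is unsolvable, or $K$ has a row basis $R_0$ containing all inner buses. Assume the latter. Write $R\setminus R_0=\{c_1,\ldots,c_k\}$ and $R_j=R_0\cup\{c_1,\ldots,c_j\}$. Fix $v_0\in Y$, let $Y_0=Y\setminus\{v_0\}$, and consider only colorings with $\sigma_{v_0}=0$. Nothing is lost, since the colors can be exchanged. The columns of $K$ sum to zero, so $K_0:=K_{R_0,Y_0}$ is invertible. Define
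\[
Z_j=\sum_{\sigma:\ \sigma_{v_0}=0}\Phi_{R_j,\sigma},\qquad j=0,\ldots,k .
\]

\emph{Step 1: the sum $Z_0$ is a determinant.} Let $|J|=|Y_0|$. The square linear system $a_e(\sigma)=1$, $e\in J$, has an odd number of solutions exactly when $\det C_{Y_0,J}=1$. Hence, by the Cauchy--Binet formula,
\begin{equation} \label{e:z0}
Z_0=\sum_J\det(B_{R_0,J})\det(C_{Y_0,J})\prod_{e\in J}x_e=\det K_0 .
\end{equation}

\emph{Step 2: a recursion for $Z_j$.} Let $\lambda$ be an affine function of $\sigma$ with coefficients in $\F_2(x)$. By (\ref{e:m}) and the invertibility of $K_0$, it can be written as $\lambda=p_*+\sum_{i\in R_0}p_im_i$, with $p_*,p_i\in\F_2(x)$ independent of $\sigma$. Put $\mathcal D_\lambda=p_*+\sum_{i\in R_0}p_iD_i$. Proposition~\ref{p:identity}(c) gives
\begin{equation} \label{e:eigen}
\mathcal D_\lambda\Phi_{R_j,\sigma}=\lambda(\sigma)\Phi_{R_j,\sigma}\quad\text{for all $j$ and $\sigma$}.
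\end{equation}
Write $\mathcal D_j$ for the operator of $\lambda=m_{c_j}$. Since $c_j$ is outer, Proposition~\ref{p:identity}(b) and summation over $\sigma$ give
\begin{equation} \label{e:rec}
Z_j=\mathcal D_jZ_{j-1},\qquad j=1,\ldots,k .
\end{equation}

\emph{Step 3: $Z_k\ne0$ if and only if the system is solvable.} If no coloring is good, every term of $Z_k$ is zero. Suppose that $\tau$ is good, with $\tau_{v_0}=0$. Apply to $Z_k$, in turn, the operators of the functions $1+\sigma_v+\tau_v$ for $v\in Y_0$. By (\ref{e:eigen}), each keeps the terms with $\sigma_v=\tau_v$ and removes the others. The result is $\Phi_{R,\tau}\ne0$. Hence $Z_k\ne0$.

\emph{Step 4: evaluation.} Let $\F$ be a finite field of characteristic two, and let $\xi\in\F^{\mathcal E}$ satisfy $\det K_0(\xi)\ne0$. Write
\[
\mathcal D_j=g_j(x)+\sum_e u_{j,e}(x)\frac{\partial}{\partial x_e}.
\]
The function $g_j$ and the vector $u_j$ are polynomial in $x$ and the entries of $K_0^{-1}$, and are computed by one linear solve. Work in the ring
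\[
\mathbb A=\F[\epsilon_1,\ldots,\epsilon_k]/(\epsilon_1^2,\ldots,\epsilon_k^2).
\]
Let $\eta\in\mathbb A^{\mathcal E}$ have constant part $\xi$ and not involve $\epsilon_j$. Then $K_0(\eta)$ is invertible. By (\ref{e:rec}) and first order Taylor expansion, $Z_j(\eta)$ is the coefficient of $\epsilon_j$ in
\[
(1+\epsilon_jg_j(\eta))\,Z_{j-1}(\eta+\epsilon_ju_j(\eta)).
\]
Put $\eta_k=\xi$ and $\eta_{j-1}=\eta_j+\epsilon_ju_j(\eta_j)$, so that $\eta_j$ involves only $\epsilon_{j+1},\ldots,\epsilon_k$. By induction and (\ref{e:z0}), $Z_k(\xi)$ is the coefficient of $\epsilon_1\cdots\epsilon_k$ in
\[
\det K_0(\eta_0)\prod_{j=1}^k(1+\epsilon_jg_j(\eta_j)).
\]
This requires $k+1$ Gaussian eliminations over $\mathbb A$, with pivots of nonzero constant part, and $n^{O(1)}$ ring operations in total. A product in $\mathbb A$ is a subset convolution and takes $O(2^k(k+1)^2)$ field operations \cite{BHKK}. An element $\alpha$ with constant part $\alpha_0\ne0$ has inverse $\alpha/\alpha_0^2$. So the evaluation takes $2^kn^{O(1)}$ field operations.

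Both $Z_k$ and $\det K_0$ have degree at most $n$. If $|\F|>2n$, the value of $Z_k$ at any other point is therefore obtained by interpolation along the line joining it to $\xi$.

\emph{Step 5: the algorithm.} A nonzero polynomial of degree at most $n$ vanishes at a uniformly random point with probability at most $n/|\F|$ \cite{Schwartz}. Find $R_0$ by Gaussian elimination on $K$ at a random point $\xi$, taking inner rows first. Answer ``unsolvable'' if this fails, or if $Z_k$ vanishes at a new random point.

Otherwise, go through the variables, and set each to zero if a new random test shows that the polynomial stays nonzero. Since $Z_k$ is multilinear, the surviving variables form a monomial $\prod_{e\in J}x_e$ of $Z_k$. Then $\det B_{R,J}=1$, and the equations $a_e(\sigma)=1$, $e\in J$, are consistent. Any solution is good by Proposition~\ref{p:identity}(a). There are $O(n^3)$ random tests, so a field of size $2^sn^{O(1)}$ suffices.
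\end{IEEEproof}

The rank assumption is removed next.

\begin{proposition} \label{p:solve}
Suppose that $|Q|-|Y(Q)|\le r$ for all $Q\subseteq R$. Then the conclusion of Proposition~\ref{p:test} holds for $(R,Y)$, without a rank assumption, in time $2^r(ns)^{O(1)}$.
\end{proposition}
\begin{IEEEproof}
A valid selection is sought recursively. The case $R=\emptyset$ is trivial. Otherwise replace $Y$ by $Y(R)$. The options of $i$ connect the nonempty set $N[i]\cap Y$. So if the multigraph $(Y,\mathcal E)$ is disconnected, the system splits into smaller systems on its components, which are treated separately.

Suppose it is connected. Let $\rho(Q)$ be the size of a largest forest in $\bigcup_{i\in Q}E_i$. By Rado's theorem, a largest forest $J$ which is a selection for a subset of $R$ satisfies
\[
|J|=\min_{Q\subseteq R}\big(\rho(Q)+|R\setminus Q|\big).
\]
Matroid intersection finds $J$ and a minimizer $Q$ in polynomial time \cite[Ch.~41]{Schrijver}. Equality forces every bus of $R\setminus Q$ to have a pick in $J$, and the picks of $Q$ in $J$ to span all options of $Q$. Consequently, when the picks of $R\setminus Q$ are added to any selection for $Q$, none of them lies on a cycle. Every valid selection for $Q$ thus extends to one for $R$. If $Q\ne R$, continue with $(Q,Y)$.

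If $Q=R$, then $J$ is a spanning tree of $Y$. By Proposition~\ref{p:identity}(d), $K$ has rank $|Y|-1$. Proposition~\ref{p:test} applies with $k\le r+1$. The recursion has polynomially many steps and uses that proposition at most $n$ times.
\end{IEEEproof}

It remains to find the support. The following statement adapts the classical argument for minimal non-two-colorable hypergraphs \cite{Seymour74,AL}.

\begin{proposition} \label{p:minimal}
Let $R\subseteq I(Y)$ be inclusion-minimal such that $(R,Y)$ is unsolvable. Then every $\theta$ which is supported in $Y$ and balances $R$ vanishes on $Y(R)$. Moreover, $|R|\ge|Y(R)|$.
\end{proposition}
\begin{IEEEproof}
Suppose that the support $S$ of $\theta$ meets $Y(R)$. Then $R'=R\setminus N[S]$ is a proper subset of $R$, so some $\theta'$ with support $Y$ balances $R'$. Let $\theta''$ equal $\theta$ on $S$ and $\varepsilon\theta'$ elsewhere, with $\varepsilon>0$. It has support $Y$ and balances $R'$. Consider $i\in R\cap N[S]$. If $\theta$ is constant on $N[i]$, then $N[i]\subseteq S$ and nothing changes at $i$. Otherwise $i$ has a strictly larger and a strictly smaller neighbor under $\theta$, and also under $\theta''$ for small $\varepsilon$. So $(R,Y)$ is solvable, a contradiction.

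If $|R|<|Y(R)|$, the injection equations at $R$ with $d=\mathbf 1$ have a nonzero solution supported in $Y(R)$. This contradicts the first claim.
\end{IEEEproof}

The main result can now be stated.

\begin{proposition} \label{p:main}
Given a perfect placement $(I,\emptyset,P)$ of redundancy $r$, a randomized algorithm running in time $2^rn^{O(1)}$ does the following. If the placement is robust, it always says so. Otherwise, with probability at least $1-2^{-n}$, it returns rational $d>0$ and $\theta\ne0$ such that $H_p(d)\theta=0$ and the support of $\theta$ contains the support of every attack.
\end{proposition}
\begin{IEEEproof}
Since the placement is perfect, the submatrix of $H_p(d)$ with rows $I$ and columns $V\setminus P$ has full column rank for some $d$. A nonzero term of a nonzero maximal minor gives an injective map $\mu:V\setminus P\to I$ with $\mu(v)\in N[v]$. This is the assignment underlying the domination condition of \cite{Sou}.

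The algorithm maintains a set $Y\subseteq V\setminus P$ such that
\begin{enumerate}[label=(\Alph*)]
\item every attack is supported in $Y$;
\item $|I(Y)|-|Y|\le r$.
\end{enumerate}
Both hold initially for $Y=V\setminus P$. By (B), at most $r$ buses of $I(Y)$ lie outside $\mu(Y)$. If $v\in Y$ and $\mu(v)\in Q$, then $v\in Y(Q)$. Hence $|Q|-|Y(Q)|\le r$ for all $Q\subseteq I(Y)$, and Proposition~\ref{p:solve} applies to every system on $Y$.

If $Y=\emptyset$, report that the placement is robust. Otherwise test $(I(Y),Y)$. If it is solvable, Proposition~\ref{p:color} gives $\theta$ with support $Y$ balancing $I(Y)$. Each other bus $i\in I$ has $\theta=0$ on $N[i]$. So $\theta$ is an attack, and Proposition~\ref{p:order} gives $d$. The claim on the support is (A).

If the system is unsolvable, find a minimal unsolvable $R\subseteq I(Y)$ by trying to delete each bus once. Replace $Y$ by $Y\setminus Y(R)$. Proposition~\ref{p:minimal} shows that (A) is preserved. It also shows that (B) is preserved, since $I(Y)$ loses all of $R$ and $|R|\ge|Y(R)|$. The set $Y(R)$ is nonempty, so there are at most $n$ rounds and $O(n^2)$ tests. Taking $s=O(n)$ bounds the total error probability by $2^{-n}$.

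Finally, the output is verified before it is returned. If an erroneous test causes the verification or (B) to fail, the algorithm stops and reports ``robust''. Thus the time bound always holds and the error is one-sided.
\end{IEEEproof}

Proposition~\ref{p:main} extends to placements in which no line of $L$ has an end in $I$. Contract the components of $(V,L)$, merge parallel lines, and put a contracted bus in $P$ if one of its members was in $P$. Attacks are preserved and the redundancy does not increase. The hardness in Proposition~\ref{p:conp} therefore requires a protected line flow meeting a protected injection. The same configuration defeats the domination formulation in \cite[Fig.~1]{Sou}.

\section{Examples} \label{s:examples}
Consider first the IEEE 9-bus layout of \cite{Sou}, with PMUs at buses 4 and 7 and $I=\{4,6,8\}$. Initially $Y=\{2,3\}$. Bus 6 is outer and its only neighbor in $Y$ is bus 3. So $\{6\}$ is a minimal unsolvable set, and bus 3 is removed. Bus 8 removes bus 2 in the same way. This layout is robust.

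In the five-bus network of Section~\ref{s:problem}, $Y=\{1,2\}$. The outer buses 3 and 4 have one option each, with variables $x_3$ and $x_4$. Take $v_0=1$ and $R_0=\{3\}$. Then $Z_0=x_3$ and $m_4=(x_4/x_3)m_3$, so
\[
Z_1=\frac{x_4}{x_3}\,x_3^2\,\frac{\partial Z_0}{\partial x_3}=x_3x_4\ne0 .
\]
The resulting attack is $\theta_1=1$, $\theta_2=-1$.

Two families show the scope of the case $L=\emptyset$. First, let $S$ be an $m\times q$ matrix with entries in $\{+,-,0\}$. For each column $j$ create buses $j^+,j^-$ and a check joined to both. For each row $i$ create a check joined to $j^+$ when $S_{ij}=+$ and to $j^-$ when $S_{ij}=-$. Join all checks to a new bus with a PMU, and let $I$ be the set of checks. Then $r=m-q$. The signs of an attack on the buses $j^+$ form a nonzero vector $z$ such that, in each row, the products $S_{ij}z_j$ are all zero or take both signs. Every such $z$ arises. Hence the placement is robust exactly when all real matrices with sign pattern $S$ have rank $q$. For $r=0$ this is sign-nonsingularity, the problem solved in \cite{RST,McCuaig}. No inner buses occur in this family.

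Second, repeat the construction of Proposition~\ref{p:conp} with an undirected graph $\Gamma$, using its edges as lines in place of the arc buses. Then $L=\emptyset$ and $r=0$. The same proof shows that an attack exists exactly when $\Gamma$ has disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Here all but two protected injections are initially inner. Proposition~\ref{p:main} handles arbitrary mixtures of the two families.

\section{Conclusion}
Protection for almost all reactances can be recognized by a connectivity condition, but protection for all positive reactances is harder. It is coNP-complete to recognize if either line power flows or unbounded redundancy are allowed, and $\Sigma_2^p$-complete to optimize. Without line power flows it can be recognized in randomized time $2^rn^{O(1)}$. In particular, every optimal solution of the domination program of \cite{Sou} with positive injection costs can be checked for robustness in randomized polynomial time, and the same check decides whether it protects under the sine law for almost all reactances. The algorithm has not been implemented. This paper does not settle whether the same time bound can be attained deterministically, or whether a fixed number of line flows meeting protected injections can be allowed.

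\end{document}
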